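# Reach-avoid semi-Markov decision processes with time-varying obstacles: the simulation cost of relative and absolute accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many simulated transitions are needed to approximate the maximal probability $G^*$ of reaching a target by a deadline $T$ while avoiding time-varying obstacles. The system is a semi-Markov decision process on an arbitrary Borel space with at most $K\ge2$ actions per state. Its sojourn times are stochastically at least a law $F$ with $F(0)=0<F(t)$ for $t>0$. For fixed $F,T,K$, we prove that any fixed relative accuracy costs $O(1/G^*)$ expected transitions, the same order as evaluating one given policy. We also determine the worst-case dependence on the accuracy $\epsilon$, up to a constant factor in the exponent, in terms of the Laplace transform of $F$. If $F(t)\asymp t^r$ near zero, relative accuracy costs $(G^*)^{-1}\epsilon^{-2}\exp(\Theta(\log^{1/(r+1)}(1/\epsilon)))$ and absolute accuracy costs $\epsilon^{-2}\exp(\Theta(\log^{1/(2r+1)}(1/\epsilon)))$. The same laws hold for executing an $\epsilon$-optimal policy.

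**Key words:** Finite horizon semi-Markov decision processes; time-varying obstacles; rare events; minimax cost; $\epsilon$-optimal policy.

## 1 Introduction

A reach-avoid problem asks for the largest probability with which a controlled system can enter a target before it meets an obstacle. Li and Guo [1] posed this problem for finite horizon semi-Markov decision processes (semi-MDPs) whose obstacle set changes at each decision epoch, and proposed a value iteration for it. Each iteration integrates a function over a Borel state space, so it is not a finite computation. This leaves open how much work the problem requires.

Deterministic methods for such problems have a cost exponential in the dimension [2]. Random grids can avoid this when the transition densities are regular [3]. With a simulator, the cost can be made independent of the state space [4, 5], and for discounted models it is polynomial in the inverse accuracy [6]. Multilevel methods achieve cost $O(\epsilon^{-2-\delta})$ for every $\delta>0$, both for a fixed number of nested Lipschitz expectations [7, 8] and for semilinear heat equations [9]. Recent preprints examine discounted Bellman equations at a single state [10], the effect of transition noise [11], and adaptive estimation of nested expectations [12].

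The bounds just quoted concern absolute error. In verification, however, the target often represents a fault, and its maximal probability $G^*$ is very small. Running an absolute-error method with a tolerance proportional to $G^*$ gives at best the order $(G^*)^{-2}$. For one given policy the optimal order is $1/G^*$ [13]. Tools that combine rare events with decisions use sampling of policies [14], which does not guarantee closeness to the optimum.

Suppose that there are at most $K$ actions per state, and that the sojourn times are stochastically at least $F$, where $F(0)=0<F(t)$ for $t>0$. Our contributions are the following.

1. The maximal probability can be estimated to any fixed relative accuracy with $O(1/G^*)$ expected simulator calls. A policy with the same relative accuracy can be executed at the same total cost. The constant depends on $F,T,K$ and the accuracy, but not on the state space, the kernel or the obstacles (Theorem 4.1).

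2. For both relative and absolute accuracy, we identify the factor by which optimization raises the Monte Carlo cost. Its logarithm is determined up to a constant depending only on $K$ (Theorem 2.1). The factor is smaller than every positive power of $1/\epsilon$ and larger than every power of $\log(1/\epsilon)$. For exponential $F$ it is $\exp(\Theta(\log^{1/2}(1/\epsilon)))$ in the relative case and $\exp(\Theta(\log^{1/3}(1/\epsilon)))$ in the absolute case.

3. Some restriction on $F(0)$ is necessary: if $KF(0)>1$, then no bound $O(1/G^*)$ holds for relative error $1/10$ (Proposition 5.2). For exponential $F$, the constant in this bound must grow exponentially with $T$.

To our knowledge, neither the $O(1/G^*)$ bound nor these semi-Markov accuracy laws appear in the literature.

The algorithm builds on randomized telescoping [15], adaptive inner sampling [16, 17], splitting and roulette [18], and inverse sampling [19]. Its main step is to normalize each state by a coin whose probability is comparable to the unknown value of that state. The lower bound uses the method of testing between mixtures, as in [20], with a recursion for the Fisher information obtained per call.

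Section 2 describes the problem and states the main theorem. Section 3 constructs an equivalent model, and Section 4 gives the algorithm. Section 5 proves the lower bounds. Section 6 returns to the flight example of [1].

## 2 Description of the simulation problem in semi-MDPs

The model is
$$\{E,\ (B_n:n\ge0),\ C,\ (A(x):x\in E),\ Q(\cdot,\cdot\mid x,a)\},\tag{2.1}$$
with the following elements.

(1) $E$ is a Borel state space.

(2) The obstacle sets $B_n$ and the target $C$ are Borel sets with $B_n\cap C=\emptyset$.

(3) $A(x)$ is a nonempty subset of $\{1,\dots,K\}$ depending measurably on $x$, where $K\ge2$.

(4) $Q(D,t\mid x,a)$ is the probability that the next state lies in $D$ and the sojourn time is at most $t$.

Let $Z_n$ and $\sigma_n$ be the state and the time of the $n$th decision epoch. Fix $T>0$ and an initial state $x_0\notin B_0\cup C$. The maximal reach-avoid probability is
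$$G^*=\sup_\pi \mathbb P^\pi_{x_0}\big(\text{for some }n:\ Z_n\in C,\ \sigma_n\le T,\ Z_k\notin B_k\text{ for all }k<n\big),$$
where $\pi$ ranges over all randomized history-dependent policies. We call this event *success*.

**Assumption 2.1.** There is a distribution function $F$ on $[0,\infty)$ with $F(0)<1$ such that $Q(E,t\mid x,a)\le F(t)$ for all $x,a,t$.

An algorithm knows $F,T,K,x_0$ and $A(x_0)$. A *call* with input $(x,k,a)$ returns an independent sample $(y,s)$ from $Q(\cdot,\cdot\mid x,a)$. It also returns $A(y)$ and says whether $y\in C$ or $y\in B_{k+1}$. Calls may be repeated and chosen adaptively. The *cost* of a procedure is its expected total number of calls.

An *estimator* returns a number $\widehat G$, and its error is $\mathbb E|\widehat G-G^*|$. A *controller* steers one real trajectory and may make calls before each decision. Its error is $G^*-\mathbb P(\text{success})$.

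**Definition 2.1.** Fix $F,T,K$ and $\epsilon\in(0,1)$. Consider all models satisfying Assumption 2.1 and all initial states.

(i) $N_1(\epsilon)$ is the infimum of all $N$ for which one estimator has error at most $\epsilon G^*$ and cost at most $N/G^*$ whenever $G^*>0$.

(ii) $N_2(\epsilon)$ is the infimum of all $N$ for which one estimator always has error at most $\epsilon$ and cost at most $N$.

The quantities $N_1^c(\epsilon)$ and $N_2^c(\epsilon)$ are defined in the same way for controllers.

Put $L=\log(1/\epsilon)$ and $\widehat F(\beta)=\int e^{-\beta s}F(ds)$. For $p\in\{1,2\}$, define
$$\Psi_p(y)=\min_{\beta\ge0}\big\{p\beta T+y\widehat F(\beta)^p\big\}.$$

**Theorem 2.1.** *Suppose that $F(0)=0<F(t)$ for all $t>0$. Let $p\in\{1,2\}$, and let $N$ be $N_p$ or $N_p^c$. Then $N(\epsilon)$ is finite for every $\epsilon\in(0,1)$. As $\epsilon\to0$ with $F,T,K$ fixed,*
$$(1-o(1))\,\Psi_p\Big(\frac{KL}{20000}\Big)\le\log\big(\epsilon^2N(\epsilon)\big)\le(1+o(1))\,\Psi_p(\Gamma_KL),\tag{2.2}$$
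*where $\Gamma_K$ depends only on $K$.*

The proof is completed in Section 5.3. The next lemma shows that the two sides of (2.2) have the same order.

**Lemma 2.1.** *Under the condition of Theorem 2.1, $\Psi_p(cy)\le c\Psi_p(y)$ for $c\ge1$. As $y\to\infty$, we have $\Psi_p(y)/y\to0$ and $\Psi_p(y)/\log y\to\infty$.*

*Proof.* The first claim is immediate, and the second follows from $\widehat F(\beta)\to F(0)=0$. For the third, fix $t>0$ and use $\widehat F(\beta)\ge F(t)e^{-\beta t}$. Distinguishing whether $p\beta t\ge\frac12\log y$ gives
$$\Psi_p(y)\ge\min\Big\{\frac{T\log y}{2t},\ F(t)^p\sqrt y\Big\}.$$
Since $t$ is arbitrary, the claim follows. ∎

**Corollary 2.1.** *Let $N$ be $N_p$ or $N_p^c$.*

*(i) If $F(t)\asymp t^r$ as $t\downarrow0$, with $r>0$, then $N(\epsilon)=\epsilon^{-2}\exp(\Theta(L^{1/(pr+1)}))$.*

*(ii) If $F$ is the law of the first time a standard Brownian motion reaches a level $d>0$, then*
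$$\log(\epsilon^2N(\epsilon))\sim\frac{T}{2pd^2}(\log L)^2.$$

*Proof.* In (i), $\widehat F(\beta)=\int_0^\infty e^{-u}F(u/\beta)\,du\asymp\beta^{-r}$, so $\Psi_p(y)\asymp y^{1/(pr+1)}$. In (ii), $\widehat F(\beta)=e^{-d\sqrt{2\beta}}$. The minimizer satisfies $pd\sqrt{2\beta}\sim\log y$, and $\Psi_p(y)\sim T(\log y)^2/(2pd^2)$. ∎

## 3 Construction of an equivalent model

We add the jump count to the state, as in [1], and also the remaining time, as in [21]. A triple $z=(x,k,t)$ is *live* if it belongs to
$$S=\{(x,k,t):\ 0\le t\le T,\ x\notin B_k\cup C\}.$$
Under an action $a$, a live triple moves according to
$$z'=(y,k+1,t-s),\qquad (y,s)\sim Q(\cdot,\cdot\mid x,a).\tag{3.1}$$
The process $(z_k)$ starts at $z_0=(x_0,0,T)$ and is stopped when it leaves $S$.

For $\beta>0$, put $\gamma=\widehat F(\beta)<1$ and $w(z)=e^{\beta t}$. Note that $w\ge1$ on $S$.

**Lemma 3.1.** *For every live $z$, every action, and every policy or controller,*
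$$\mathbb E[w(z');z'\in S]\le\gamma w(z),\qquad \mathbb E[w(z_k);z_k\in S]\le\gamma^ke^{\beta T}.\tag{3.2}$$

*Proof.* Assumption 2.1 gives $\mathbb Ee^{-\beta s}\le\gamma$, which is the first inequality. The second follows by iteration. ∎

For $z\notin S$, set $V(z)=\mathbf 1_{\{x\in C,\ t\ge0\}}$. On $S$, consider the equations
$$U(z,a)=\mathbb E\,V(z'),\qquad V(z)=\max_{a\in A(x)}U(z,a).\tag{3.3}$$
The *$H$-truncated model* is obtained by replacing $B_k$ with $E\setminus C$ for $k\ge H$. In this model, backward recursion gives a solution $(U^H,V^H)$ of (3.3).

**Proposition 3.1.** *As $H\to\infty$, the pair $(U^H,V^H)$ increases to a Borel solution $(U,V)$ of (3.3), and $V(z_0)=G^*$. For every policy or controller, with actions $A_k$, we have $\mathbb EV(z_k)\le G^*$ and*
$$G^*-\mathbb P(\text{success})=\sum_{k\ge0}\mathbb E\big[V(z_k)-U(z_k,A_k);\ z_k\in S\big].\tag{3.4}$$

*Proof.* Monotonicity in $H$ follows by backward induction. The limit solves (3.3) by monotone convergence and the finiteness of the action sets.

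By (3.3), the difference $V(z_0)-\mathbb EV(z_n)$ is the sum of the first $n$ terms in (3.4), and these terms are nonnegative. By (3.2), $\mathbb P(z_n\in S)\to0$, so $\mathbb EV(z_n)\to\mathbb P(\text{success})$. A policy that always maximizes $U$ makes every term zero. Hence $V(z_0)=G^*$. ∎

**Remark 3.1.** Proposition 2.2 of [1] asserts that policies depending only on the state and the jump count suffice. We do not use it, because the remaining time can matter. Let $T=5$, and let the first sojourn last $1$ or $3$ with equal probabilities. At the next state, one action reaches the target surely in time $3$. The other takes time $1$ and hits the target or an obstacle with equal probabilities. The value is $3/4$, while policies that ignore time obtain $1/2$.

## 4 Analysis of the model (3.1)

We first estimate a single maximum. We then apply this estimate recursively and obtain the algorithm. Every invocation of a subroutine uses fresh randomness, and the decision to invoke it is made before that randomness is drawn. Expected costs therefore add.

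### 4.1 Estimating a maximum

**Lemma 4.1.** *For each $\kappa\ge1$, there are a constant $\Gamma=\Gamma(K,\kappa)\ge1$ and procedures $\widehat M_\ell$, $\ell\ge0$, depending only on $K,\kappa,\ell$, with the following property.*

*Let $\mu_a\in[0,\kappa]$ be indexed by at most $K$ actions, and put $\mu^*=\max_a\mu_a$. Suppose that for each $j\ge0$, independent copies of $X_j(a)$ can be drawn at cost at most $ce^{\alpha j}$, where $0<\alpha\le1$, and that*
$$|\mathbb EX_j(a)-\mu_a|\le\kappa2^{-j},\qquad \mathbb EX_j(a)^2\le\kappa^2.$$
*Then*
$$|\mathbb E\widehat M_\ell-\mu^*|\le\frac{2^{-\ell}}\kappa,\qquad \operatorname{Var}\widehat M_\ell\le\frac1{\kappa^2},\qquad \operatorname{cost}\widehat M_\ell\le\frac{\Gamma ce^{\alpha\ell}}\alpha .$$

*Proof.* Divide the samples by $\kappa$, so that the hypotheses hold with $\kappa=1$. Put $c_j=ce^{\alpha j}$ and $\bar c_\ell=\sum_{j\le\ell}c_j\le ce^{\alpha\ell+1}/\alpha$.

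It suffices to construct $M_\ell$ with bias at most $\Gamma'2^{-\ell}$, second moment at most $\Gamma'$ and cost at most $\Gamma'\bar c_\ell$, where $\Gamma'\ge1$ depends only on $K$. Indeed, choose an integer $s$ with $2^s\ge\kappa^2\Gamma'$. We can then take $\widehat M_\ell$ to be $\kappa$ times the average of $\lceil\kappa^4\Gamma'\rceil$ copies of $M_{\ell+s}$.

*Step 1: a sequence of candidate actions.* Put $h_j=2^{-j}$ and $\Delta(a)=\mu^*-\mu_a$, and fix an action $a_0$. For $1\le j\le\ell$, round $j$ consists of at most $I_j=\lceil\sqrt{\ell-j+1}\,\rceil$ trials.

In trial $i$, for each action $a$, form three independent averages of $4Ki4^j$ copies of $X_j(a)$, and let $m(a)$ be their median. The trial *confirms* if
$$m(a_{j-1})\ge\max_am(a)-5h_j.$$
At the first confirmation, end the round and set $a_j=a_{j-1}$. If no trial confirms, let $a_j$ maximize $m$ in the last trial.

*Step 2: accuracy.* For the analysis, imagine that the unused trials are also drawn. Let $e_{j,i}=\max_a|m(a)-\mathbb EX_j(a)|$ in trial $i$ of round $j$. A median can deviate only if two of the three averages do. Chebyshev's inequality therefore gives
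$$\mathbb P(e_{j,i}\ge u)\le\frac{3K}{(4Ki4^ju^2)^2}\le\frac1{2i^2}\Big(\frac{h_j}u\Big)^4.\tag{4.1}$$
However the round ends, $\Delta(a_j)\le7h_j+2\max_ie_{j,i}$. Hence $\mathbb P(\Delta(a_j)\ge u)\le(14h_j/u)^4$ for all $u>0$. This also holds for $j=0$, since $\Delta\le1$.

We shall use the elementary bound
$$\sum_{j\in\mathbb Z}\min\{4^jx,\ (4^jx)^{-1}\}\le\frac83\qquad(x>0).\tag{4.2}$$
Put $\phi_j=4^j\mathbb E\Delta(a_j)^2$. Summing over the possible values of $a_j$ and using (4.2),
$$\sum_{j=0}^{\ell}\phi_j\le\sum_{a:\Delta(a)>0}\ \sum_j\frac{\Delta(a)^2}{h_j^2}\min\Big\{1,\Big(\frac{14h_j}{\Delta(a)}\Big)^4\Big\}\le523K.\tag{4.3}$$

*Step 3: switches and cost.* If $\Delta(a_{j-1})\le h_j$, then every trial with $e_{j,i}\le h_j$ confirms. By (4.1), each trial then confirms with probability at least $1/2$. Also $\mathbb P(\Delta(a_{j-1})>h_j)\le4\phi_{j-1}$. Therefore
$$\chi_j:=\mathbb P(a_j\ne a_{j-1})\le4\phi_{j-1}+2^{-I_j},$$
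and $\sum_j\chi_j$ is bounded in terms of $K$ alone.

Trial $i$ uses at most $12K^2i4^j$ samples, and $I_j^2c_j\le4(\ell-j+1)c_j\le4\bar c_\ell$. Thus round $j$ costs at most
$$12K^24^jc_j\Big(\sum_{i\ge1}i2^{1-i}+4\phi_{j-1}I_j^2\Big)\le48K^24^j(c_j+4\phi_{j-1}\bar c_\ell).\tag{4.4}$$

*Step 4: the estimator.* Draw an independent $J\in\{0,\dots,\ell\}$ with $\mathbb P(J=j)=4^{-j}$ for $1\le j\le\ell$, and run only rounds $1,\dots,J$. If $J\ge1$ and $a_J\ne a_{J-1}$, let $\Xi$ be the sum of $4^J$ fresh copies of $X_\ell(a_J)-X_\ell(a_{J-1})$. Otherwise let $\Xi=0$. Return $M_\ell=X_\ell(a_0)+\Xi$.

Write $\tilde\mu(a)=\mathbb EX_\ell(a)$. Telescoping gives $\mathbb EM_\ell=\mathbb E\tilde\mu(a_\ell)$, so the bias is at most $(1+\sqrt{\phi_\ell})h_\ell$. Since $|\tilde\mu(a_j)-\tilde\mu(a_{j-1})|\le\Delta(a_j)+\Delta(a_{j-1})+2h_j$,
$$\mathbb E\Xi^2\le\sum_{j=1}^\ell\Big(4^j\mathbb E\big(\tilde\mu(a_j)-\tilde\mu(a_{j-1})\big)^2+2\chi_j\Big)\le\sum_{j=1}^\ell(3\phi_j+12\phi_{j-1}+14\chi_j).$$
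This is bounded in terms of $K$ by (4.3).

Round $j$ is run with probability at most $\frac43 4^{-j}$, and the fresh copies cost at most $c_\ell(1+2\sum_j\chi_j)$. By (4.3) and (4.4), the total cost is at most $\Gamma'\bar c_\ell$. ∎

### 4.2 Recursive estimators of the action values

We define two families of estimators $\widehat U_\ell(z,a)$, for live $z$ and $\ell\ge0$. Each begins with one call, which produces $z'$. If $z'\notin S$, it returns $V(z')\in\{0,1\}$. Otherwise it continues as follows.

**Relative version.** Return the average of $32$ independent copies of $\widehat V_\ell(z')$. For any live $z$, the variable $\widehat V_\ell(z)$ is built from three operations.

(a) To *flip the coin of $z$*, draw $\widehat U_0(z,a)$ for every action $a$, and declare heads with probability $\min\{1,\frac18\max_a|\widehat U_0(z,a)|\}$.

(b) To draw $X_j(a)$, flip this coin until the first head. If this takes $\zeta$ flips, return the sum of $\zeta$ fresh copies of $\widehat U_j(z,a)$.

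(c) To draw $\widehat V_\ell(z)$, flip the coin once. On tails return $0$. On heads return $\widehat M_\ell$, applied to the samples in (b) with $\kappa=100K$.

Write $\tau(z)$ for the probability of heads. Operation (b) divides the action values by $\tau(z)$, at a cost proportional to $1/\tau(z)$. Operation (c) multiplies both the mean and this cost by $\tau(z)$. The number $\tau(z)$ itself is never computed.

**Absolute version.** With probability $\rho=\gamma w(z')/w(z)$, return $w(z')\widehat M_\ell/\rho$. Here $\widehat M_\ell$ is applied to the samples $\widehat U_j(z',\cdot)/w(z')$ with $\kappa=2$. Otherwise return $0$.

**Proposition 4.1.** *Write $U=U(z,a)$ and $\widehat U_\ell=\widehat U_\ell(z,a)$.*

*(i) If $\alpha:=160K\,\Gamma(K,100K)\,\gamma\le1$, then the relative version halts almost surely, and*
$$|\mathbb E\widehat U_\ell-U|\le2^{-\ell-1}U,\quad \mathbb E|\widehat U_\ell|\le2U,\quad \mathbb E\widehat U_\ell^2\le8U,\quad \operatorname{cost}\widehat U_\ell\le2w(z)e^{\alpha\ell}.\tag{4.5}$$
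*Moreover,*
$$V(z)/32\le\tau(z)\le KV(z)/4.\tag{4.6}$$

*(ii) If $\alpha:=2\Gamma(K,2)\gamma^2\le1$, then the absolute version halts almost surely, and*
$$|\mathbb E\widehat U_\ell-U|\le2^{-\ell}w(z),\quad \mathbb E\widehat U_\ell^2\le4w(z)^2,\quad \operatorname{cost}\widehat U_\ell\le2e^{\alpha\ell}.\tag{4.7}$$

*Proof.* We first treat an $H$-truncated model. We use backward induction on the jump count, for all $\ell$ at once. There are no live states at count $H$.

(i) Suppose that (4.5) holds at a live state, and abbreviate its $V,w,\tau$. The second inequality in (4.5) gives $\tau\le KV/4$. Applying $\min(1,x)\ge x-x^2/4$ to a best action gives
$$\tau\ge\frac18\cdot\frac V2-\frac14\cdot\frac{8V}{64}=\frac V{32}.$$
This proves (4.6) at that state.

Assume $V>0$, and put $\mu_a=U(\cdot,a)/\tau$. Then $4/K\le\mu^*\le32$. Since $\mathbb E\zeta=1/\tau$ and $\mathbb E\zeta^2\le2/\tau^2$,
$$|\mathbb EX_j(a)-\mu_a|\le16\cdot2^{-j},\qquad \mathbb EX_j(a)^2\le8\mu_a+8\mu_a^2<100^2.$$
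The cost of $X_j(a)$ is at most $(2Kw+2we^{\alpha j})/\tau\le3Kwe^{\alpha j}/\tau$.

Lemma 4.1 therefore applies, with $1/\kappa\le\mu^*/400$. In particular, $(\mathbb E\widehat M_\ell^2)^{1/2}\le\mu^*+2/\kappa\le2\mu^*$. Using $\tau\mu^*=V$, we obtain
$$|\mathbb E\widehat V_\ell-V|\le2^{-\ell-1}V,\qquad \mathbb E|\widehat V_\ell|\le2V,\qquad \mathbb E\widehat V_\ell^2\le128V.$$
The cost of $\widehat V_\ell$ is at most $2Kw+3K\Gamma we^{\alpha\ell}/\alpha\le5K\Gamma we^{\alpha\ell}/\alpha$. These four bounds also hold when $V=0$, because the coin then never shows heads.

An average of $32$ copies of $\widehat V_\ell$ has second moment at most $4V^2+4V\le8V$. Now apply these bounds at the successor $z'$ of a state $z$ with one smaller jump count, and average over $z'$. This gives the first three inequalities of (4.5) at $z$. By (3.2), the cost is at most
$$1+160K\Gamma\gamma\,w(z)e^{\alpha\ell}/\alpha\le2w(z)e^{\alpha\ell}.$$

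(ii) At a live successor $z'$, Lemma 4.1 applies with $\mu_a=U(z',a)/w(z')\le1$ and $c=2$. Thus $\mathbb E\widehat M_\ell^2\le5/2$. By (3.2), the bias of $\widehat U_\ell$ is at most $2^{-\ell-1}\gamma w(z)$, and
$$\mathbb E\widehat U_\ell^2\le1+\frac52\,\frac{w(z)}\gamma\,\mathbb E[w(z');z'\in S]\le4w(z)^2.$$
Also $\mathbb E[\rho;z'\in S]\le\gamma^2$. The cost is therefore at most $1+2\Gamma\gamma^2e^{\alpha\ell}/\alpha\le2e^{\alpha\ell}$.

It remains to remove the truncation. Start at jump count $k$, and run the original and the $H$-truncated procedures with the same random numbers. They agree unless a state with count $H$ is generated, which requires at least $H-k$ calls. The truncated cost is bounded independently of $H$, so this event has probability $O(1/(H-k))$.

Hence the original procedure halts almost surely, and its output and number of calls are limits in probability of the truncated ones. Since $U^H\to U$, Fatou's lemma gives the moment and cost bounds. The means converge because the second moments are bounded. Finally, (4.6) follows from (4.5) as before. ∎

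### 4.3 Simulation algorithm

**Algorithm 4.1.** Fix $\epsilon\in(0,1)$ and one of the two versions.

(1) In the relative version, flip the coin of $z_0$ until the first head. Let $\zeta_0$ be the number of flips.

(2) At a live state $z_k$ of the real trajectory, put $\epsilon_k=2^{-k-2}\epsilon$ and choose $\ell_k,n_k$ as follows.

| Version | $\ell_k$ | $n_k$ |
|---|---|---|
| Relative | $\lceil\log_2(1/\epsilon_k)\rceil$ | $\lceil32K^2\zeta_0/\epsilon_k^2\rceil$ |
| Absolute | $\lceil\log_2(2w(z_k)/\epsilon_k)\rceil$ | $\lceil16Kw(z_k)^2/\epsilon_k^2\rceil$ |

(3) For each action $a$, let $\bar U_k(a)$ be the average of $n_k$ copies of $\widehat U_{\ell_k}(z_k,a)$.

(4) As an estimator, return $\max_a\bar U_0(a)$. As a controller, take an action maximizing $\bar U_k$, observe $z_{k+1}$, and return to (2) if it is live.

**Theorem 4.1.** *There is a constant $\Gamma_K$, depending only on $K$, with the following property. Suppose that Assumption 2.1 holds and that $\gamma=\widehat F(\beta)\le1/\Gamma_K$. Then Algorithm 4.1 satisfies the following bounds, both as an estimator and as a controller.*

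*(i) If $G^*>0$, the relative version has error at most $\epsilon G^*$ and cost at most*
$$\Gamma_K\,e^{\beta T}\,\epsilon^{-2-\Gamma_K\gamma}/G^*.$$

*(ii) The absolute version has error at most $\epsilon$ and cost at most*
$$\Gamma_K\,(e^{\beta T}/\epsilon)^{2+\Gamma_K\gamma^2}.$$

*Proof.* Take $\Gamma_K$ large enough that Proposition 4.1 applies and $\gamma\le1/32$. Let $d_k=\max_a|\bar U_k(a)-U(z_k,a)|$ if $z_k$ is live, and $d_k=0$ otherwise.

(i) By (4.5), when $z_k$ is live,
$$\mathbb E[d_k\mid z_k,\zeta_0]\le\tfrac12\epsilon_kV(z_k)+\sqrt{8KV(z_k)/n_k}.$$
Proposition 3.1 gives $\mathbb E[V(z_k)\mid\zeta_0]\le G^*$. Since $\mathbb P(\zeta_0\le x)\le\tau(z_0)x$,
$$\mathbb E\zeta_0^{-1/2}\le\int_0^\infty\min\{1,\tau(z_0)u^{-2}\}\,du=2\sqrt{\tau(z_0)}\le\sqrt{KG^*}.$$
Jensen's inequality now gives $\mathbb Ed_k\le\epsilon_kG^*$. The estimator has error at most $\mathbb Ed_0$. By (3.4), the controller has error at most $2\sum_k\mathbb Ed_k\le\epsilon G^*$.

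By (4.6), $\mathbb E\zeta_0\le32/G^*$, so step (1) costs at most $64Ke^{\beta T}/G^*$. Also $e^{\alpha\ell_k}\le4\epsilon_k^{-2\alpha}$. By (3.2), applied conditionally on $\zeta_0$, epoch $k$ costs
$$O_K\big(\gamma^ke^{\beta T}\epsilon_k^{-2-2\alpha}/G^*\big).$$
Since $\alpha\le1$ and $16\gamma\le1/2$, the sum over $k$ is $O_K(e^{\beta T}\epsilon^{-2-2\alpha}/G^*)$.

(ii) By (4.7), $\mathbb E[d_k\mid z_k]\le\epsilon_k/2+\sqrt{4Kw(z_k)^2/n_k}\le\epsilon_k$. The error bounds follow as in (i). By (3.2) and $w\le e^{\beta T}$, epoch $k$ costs
$$O_K\Big(\mathbb E\big[(w(z_k)/\epsilon_k)^{2+2\alpha};z_k\in S\big]\Big)=O_K\Big((16\gamma)^k(e^{\beta T}/\epsilon)^{2+2\alpha}\Big).$$
Sum over $k$ and enlarge $\Gamma_K$. ∎

**Remark 4.1.** The relative version also gives a test that halts when $G^*=0$. For $\delta\in(0,1/2)$, average $\lceil2048K/\delta\rceil$ copies of $\widehat U_2(z_0,a)$ for each $a$, and compare the largest average with $3\delta/2$. By (4.5) and Chebyshev's inequality, this distinguishes $G^*\le\delta$ from $G^*\ge2\delta$ with probability at least $3/4$. Its cost is $O_K(e^{\beta T}/\delta)$.

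## 5 Optimality of the algorithm

The hard models are finite trees with one fixed obstacle. At each depth they hide small differences between actions at many possible scales. An algorithm must search all these scales, and this extra work multiplies across depths.

### 5.1 A family of models

Fix integers $D,m,M\ge1$ and a number $q\in(0,1/2]$. Every state of the tree has $K$ actions, and we call a state-action pair a *node*. The $K$ nodes at $x_0$ have height $D$. A node of height $d+1$ leads uniformly to one of $M$ successor states of its own, whose nodes have height $d$.

Each node of height $d$ has a *type* $\theta$ with $|\theta|\le\rho_d:=2^{-1-dm}$. A node of height $0$ is a *leaf*. It leads to the target with probability $q(1+\theta)$, and to the obstacle otherwise. All sojourn times have law $F$ and are independent of everything else.

The types are generated downward at random. Consider a node of height $d+1$ and type $\theta$, and put $\mu_j=2^{-j}\rho_d$ for $0\le j<m$. Each of its successor states independently receives a *mark* of one of two kinds.

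- The mark $o$ gives type $0$ to all $K$ nodes of that state.
- The mark $(j,a,\pm)$ gives type $\pm\mu_j$ to action $a$, and type $0$ to the other actions.

The law of the mark is $\nu_\theta=(1+\theta g)\nu_0$, where
$$\nu_0(o)=\frac12,\qquad \nu_0(j,a,\pm)=\frac1{4Km},\qquad g(o)=-\frac1m\sum_j\frac1{\mu_j},\qquad g(j,a,\pm)=\frac1{\mu_j}.$$
This is a probability law, since $g$ has mean zero under $\nu_0$ and $|\theta g|\le1/2$. The marks are drawn once, and they determine the model. Put $b=F^{*(D+1)}(T)$, where $F^{*n}$ is the $n$-fold convolution of $F$.

**Lemma 5.1.** *Every such model has $bq/2\le G^*\le3bq/2$. There is a number $u$, independent of $\theta$, such that for an initial action $a$ of type $\theta$,*
$$U(z_0,a)\longrightarrow u+bq4^{-D}\theta\quad\text{in mean as }M\to\infty.$$

*Proof.* Every path has $D+1$ jumps. By backward induction, $U(z_0,a)$ is $b$ times the value of the node without a deadline. That value lies between the smallest and the largest leaf probability, which gives the first claim.

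We show that the value without a deadline at height $d$ converges in mean to $u_d+q4^{-d}\theta$, for some constant $u_d$. This is clear for $d=0$. If it holds at height $d$, then a state marked $(j,a,+)$ has limiting value $u_d+q4^{-d}\mu_j$. Every other mark gives $u_d$, because $K\ge2$. A node of height $d+1$ averages $M$ independent bounded values, so its limit is
$$u_d+q4^{-d}\sum_{j,a}\frac{\mu_j+\theta}{4Km}.$$
The coefficient of $\theta$ is $q4^{-d-1}$. ∎

### 5.2 Information obtained per call

An *experiment* on a node is a randomized adaptive procedure that makes a bounded number $\mathsf n$ of queries to leaves below that node. Let $\mathbb P_\theta$ be its law when the node has type $\theta$, including the randomness of the marks.

After any number of queries, the likelihood ratio of the answers under $\mathbb P_\theta$ and $\mathbb P_0$ has the form
$$\Lambda_\theta=\prod_i(1+\theta Y_i),\qquad |\theta Y_i|\le\tfrac12.\tag{5.1}$$
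For a leaf, $Y_i$ is $0$ before the $i$th query. Afterwards it is $1$ or $-q/(1-q)$, according as the answer is the target or the obstacle. For a higher node, the likelihood factors over the $M$ successor states. Then $Y_i$ is the conditional $\mathbb P_0$-mean, given the observations, of $g$ at the mark of successor $i$.

In both cases the $Y_i$ are $\mathbb P_0$-martingales starting at zero. Each query changes at most one of them, so they are orthogonal. Put $\Sigma=\sum_iY_i$ and $R=\sum_iY_i^2$. Then $\mathbb E_0\Sigma=0$ and $\mathbb E_0\Sigma^2=\mathbb E_0R$. Since $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$,
$$e^{\theta\Sigma-\theta^2R}\le\Lambda_\theta\le e^{\theta\Sigma}.\tag{5.2}$$

Let $J_d$ be the least constant such that $\mathbb E_0R\le J_d\,\mathbb E_0\mathsf n$ at the end of every experiment at height $d$. Thus $J_d$ is the largest Fisher information per query. Directly, $J_0=q/(1-q)\le2q$.

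**Lemma 5.2.** *At the end of an experiment at height $d$, put*
$$\bar\Lambda_\theta=\frac{\Lambda_\theta+\Lambda_{-\theta}}2,\qquad \mathcal H(\theta)=\mathbb E_0\frac{(\bar\Lambda_\theta-1)^2}{\bar\Lambda_\theta+1}.$$
*Then, with $\mu_j=2^{-j}\rho_d$,*
$$\sum_{j=0}^{m-1}\mu_j^{-2}\mathcal H(\mu_j)\le214\,J_d\,\mathbb E_0\mathsf n.$$

*Proof.* Let $W$ be the maximum of $\sqrt{\Sigma^2+R}$ during the experiment. This is the maximal norm of the vector martingale $(\Sigma,Y_1,Y_2,\dots)$. Doob's inequality gives $\mathbb E_0W^2\le8J_d\mathbb E_0\mathsf n$.

Fix $\theta\in(0,\rho_d]$. On $\{\theta W\le1\}$, (5.2) gives
$$1-\theta^2R\le\bar\Lambda_\theta\le\cosh(\theta\Sigma)\le1+\theta^2\Sigma^2.$$
The integrand in $\mathcal H(\theta)$ is therefore at most $\theta^4W^4$ on this event.

On $\{\theta W>1\}$, bound the integrand by $\bar\Lambda_\theta+1$, and consider the first query after which $\theta\sqrt{\Sigma^2+R}>1$. Just before it, $\Lambda_{\pm\theta}\le e$. That query multiplies one factor in (5.1) by at most $3$, so $\bar\Lambda_\theta\le9$ just after it. Optional stopping gives
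$$\mathbb E_0[\bar\Lambda_\theta;\theta W>1]\le9\,\mathbb P_0(\theta W>1).$$
Consequently $\mathcal H(\theta)\le10\,\mathbb E_0\min\{\theta^4W^4,1\}$. By (4.2),
$$\sum_j\mu_j^{-2}\mathcal H(\mu_j)\le\tfrac{80}3\,\mathbb E_0W^2\le214\,J_d\,\mathbb E_0\mathsf n.\qquad∎$$

**Lemma 5.3.** *For every $d\ge0$, we have $J_{d+1}\le214J_d/(Km)$.*

*Proof.* Consider an experiment at height $d+1$ and fix a successor $i$. Under $\mathbb P_0$, the other successors are independent of it. We may therefore regard their marks and answers as internal randomness of the experiment.

Given this randomness, let $P_\xi$ be the probability of the observed answers below successor $i$ when its mark is $\xi$. Put $\bar P_{j,a}=\frac12(P_{j,a,+}+P_{j,a,-})$ and $P=\sum_\xi\nu_0(\xi)P_\xi$. Then
$$P=\frac1{Km}\sum_{j,a}\frac{\bar P_{j,a}+P_o}2,\qquad Y_iP=\frac1{Km}\sum_{j,a}\frac{\bar P_{j,a}-P_o}{2\mu_j}.$$
Convexity of $(x,y)\mapsto x^2/y$ gives
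$$Y_i^2P\le\frac1{2Km}\sum_{j,a}\frac1{\mu_j^2}\,\frac{(\bar P_{j,a}-P_o)^2}{\bar P_{j,a}+P_o}.\tag{5.3}$$

Fix $a$. Under the marks $o$ and $(j,a,\pm)$, all other actions have type $0$ and can also be simulated internally. The $\mathsf n_{i,a}$ queries below action $a$ then form one experiment at height $d$, the same for all $j$. In this experiment $\bar P_{j,a}/P_o=\bar\Lambda_{\mu_j}$.

Sum (5.3) over the answers, average over the internal randomness, and apply Lemma 5.2. Since $\nu_0(o)=1/2$, we get
$$\mathbb E_0Y_i^2\le\frac{107J_d}{Km}\sum_a\mathbb E_0[\mathsf n_{i,a}\mid\text{successor $i$ has mark }o]\le\frac{214J_d}{Km}\sum_a\mathbb E_0\mathsf n_{i,a}.$$
Summing over $i$ proves the lemma. ∎

### 5.3 The lower bounds

**Proposition 5.1.** *Let $D,m\ge1$ and $b=F^{*(D+1)}(T)$, and suppose that $2^{(m+2)D+6}\epsilon\le b$. Then for $N\in\{N_p,N_p^c\}$,*
$$N(\epsilon)\ge2^{-15}\epsilon^{-2}\,b^p\Big(\frac{Km}{3500}\Big)^D.\tag{5.4}$$

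*Proof.* Take $q=1/2$ if $p=2$, and any $q\in(0,1/2]$ if $p=1$. Put
$$\theta=32\cdot4^D\epsilon\,b^{1-p}\le\rho_D,\qquad \Delta=bq4^{-D}\theta.$$
By Lemma 5.1, the permitted error is at most $\Delta/16$ on every model of the family.

Give the first action at $x_0$ type $-\theta$, $0$ or $\theta$, and give the other actions type $0$. Choose $M$ so large that, in all three cases, the largest deviation of the initial action values from their limits has mean at most $\Delta/16$. The algorithm may know everything except the leaf probabilities. Only its $\mathsf n$ queries to leaves below the first action distinguish the three cases.

For an estimator, let $\mathcal E=\{\widehat G>u+\Delta/2\}$. The limit of $G^*$ is $u+\Delta$ under $\mathbb P_\theta$ and $u$ under $\mathbb P_{-\theta}$. Markov's inequality gives
$$\mathbb P_\theta(\mathcal E)\ge3/4,\qquad \mathbb P_{-\theta}(\mathcal E)\le1/4.\tag{5.5}$$
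For a controller, let $\mathcal E$ be the event that it chooses the first action at $x_0$, and count only the calls made before this choice. A wrong choice loses $\Delta$ in the limiting action values. By (3.4), its probability is at most $3/16$, so (5.5) holds again.

Thus one of $\mathbb P_{\pm\theta}(\mathcal E)$ differs from $\mathbb P_0(\mathcal E)$ by at least $1/4$. For a bounded experiment, (5.2) gives
$$\mathbb E_0[-\log\Lambda_{\pm\theta}]\le\theta^2\mathbb E_0R\le\theta^2J_D\mathbb E_0\mathsf n.$$
We may assume that the algorithm has finite cost. Stop it after $n$ queries, apply Pinsker's inequality to $\mathcal E\cap\{\mathsf n\le n\}$, and let $n\to\infty$. This gives $\theta^2J_D\mathbb E_0\mathsf n\ge1/8$. By Lemma 5.3,
$$\mathbb E_0\mathsf n\ge\frac1{16q\theta^2}\Big(\frac{Km}{214}\Big)^D\ge\frac{b^{2p-2}}{2^{14}q\epsilon^2}\Big(\frac{Km}{3500}\Big)^D.$$
Some model of the family has at least this cost, which proves (5.4) for $p=2$. For $p=1$, multiply by $G^*\ge bq/2$. ∎

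Since $q$ is arbitrary when $p=1$, this bound remains valid if only models with arbitrarily small $G^*$ are considered.

**Proof of Theorem 2.1.** Since $\widehat F(\beta)\to0$, Theorem 4.1 gives finiteness. Let $\beta$ attain $\Psi_p(\Gamma_KL)$. By Lemma 2.1, $\widehat F(\beta)\to0$ as $\epsilon\to0$. Theorem 4.1 therefore applies for small $\epsilon$, and taking logarithms gives the upper bound in (2.2).

For the lower bound, put $y=KL/20000$ and fix $\eta\in(0,1/4)$. Define
$$s_0=\eta^2T/2,\qquad f(\beta)=\int_{[0,s_0]}e^{-\beta s}F(ds).$$
The function $f^{p-1}|f'|$ is positive, continuous and decreases to zero. For large $y$, choose $\beta$ so that
$$yf(\beta)^{p-1}|f'(\beta)|=(1-2\eta)T,$$
and write $f=f(\beta)$. As $y\to\infty$, we have $\beta\to\infty$ and $f\to0$. Also $f/\widehat F(\beta)\to1$, because $\widehat F(\beta)-f\le e^{-\beta s_0}$ and $f\ge F(s_0/2)e^{-\beta s_0/2}$.

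Consider the probability law $f^{-1}e^{-\beta s}\mathbf 1_{[0,s_0]}(s)F(ds)$. Its mean $\bar s\le s_0$ satisfies $yf^p\bar s=(1-2\eta)T$. In particular, $yf^p\ge2$.

Put $n=\lceil yf^p\rceil$. A sum of $n$ independent variables with this law has mean in $[(1-2\eta)T,(1-\eta)T]$ and variance at most $s_0T=\eta^2T^2/2$. It therefore lies in $[(1-3\eta)T,T]$ with probability at least $1/2$. Changing the measure back to $F$ gives
$$b:=F^{*n}(T)\ge\tfrac12f^ne^{\beta(1-3\eta)T}.\tag{5.6}$$

Take $D=n-1$ and $m=\lceil L/n\rceil$. We have $n=o(L)$ and
$$\log(1/b)\le1+2yf^p\log(1/f)=o(L).$$
Since $(m+2)D\le L+3n$ and $\log2<1$, Proposition 5.1 applies for small $\epsilon$. Moreover,
$$\frac{Km}{3500}\ge\frac{KL}{7000\,yf^p}\ge e\,f^{-p}.$$
Combining (5.4) and (5.6), and using $f^p\ge1/y$,
$$\log(\epsilon^2N(\epsilon))\ge(1-3\eta)p\beta T+yf^p-\log y-O(1).$$
By Lemma 2.1, the right side is at least $(1-3\eta-o(1))\Psi_p(y)$. Let $\eta\downarrow0$. ∎

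Finally, we show that the $O(1/G^*)$ bound requires a restriction on instantaneous jumps.

**Proposition 5.2.** *For every $F$ with $F(0)<1$, every $n\ge1$ and every $\epsilon\le1/10$,*
$$N_1(\epsilon)\ge K^nF^{*n}(T)/8.$$
*In particular, $N_1(\epsilon)=\infty$ if $KF(0)>1$.*

*Proof.* Assume $b=F^{*n}(T)>0$. Use the tree with $M=1$ and $n$ jumps, which has $K^n$ leaves. One hidden leaf $\omega$ reaches the target with probability $1$ or $1/10$, and all other leaves lead to the obstacle. The event $\{\widehat G\ge b/2\}$ has probability at least $4/5$ in the first case and at most $1/40$ in the second.

Until $\omega$ is queried, both runs agree with the run in which every leaf fails. That run must therefore query each $\omega$ with probability at least $3/4$. For a uniformly chosen $\omega$, it does so within $K^n/2$ calls with probability at most $1/2$. Hence some model with $G^*=b$ costs at least $K^n/8$. The last claim follows from $F^{*n}(T)\ge F(0)^n$. ∎

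**Remark 5.1.** The condition $Q(E,\delta\mid x,a)\le1-\epsilon_0$ used in [1] permits $F(0)=1-\epsilon_0$. It does not yield cost $O(1/G^*)$ when $K(1-\epsilon_0)>1$. Theorem 4.1 does yield this cost when $F(0)<1/\Gamma_K$. We do not determine the exact threshold.

## 6 Plane flight example

**Example 6.1.** The flight model of [1] has three actions and deadline $T=18$. Two actions have uniform sojourn times on intervals $[0,\mu]$ with $\mu\ge18$. The third has exponential sojourn times with rate at most $22$.

Keep these sojourn laws, but replace the five positions of that example by any Borel space. The state may then include position, wind and surrounding traffic, and the forbidden region may change arbitrarily from one epoch to the next.

Assumption 2.1 holds with $F(t)=\min\{1,22t\}$. The lower-bound models can be built with all sojourn times uniform on $[0,18]$. Both laws have $r=1$. By Corollary 2.1, the worst-case costs over three-action models with such uniform or exponential sojourn times are
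$$\frac{\epsilon^{-2}}{G^*}\exp\big(\Theta(\log^{1/2}(1/\epsilon))\big)\qquad\text{and}\qquad\epsilon^{-2}\exp\big(\Theta(\log^{1/3}(1/\epsilon))\big)$$
for relative and absolute accuracy, respectively.

**Remark 6.1.** The same two laws hold for exponential sojourn times with rates at most $\lambda$. In that case, Proposition 5.2 with $n=\lceil K\lambda T\rceil$ and Theorem 4.1 with $\beta=\Gamma_K\lambda$ give, for fixed $\epsilon\le1/10$ and $T\to\infty$,
$$e^{(K-1-o(1))\lambda T}\le N_1(\epsilon)\le e^{(\Gamma_K+o(1))\lambda T}.$$
Thus the cost is independent of the dimension, but its exponential growth in the horizon cannot be removed without further assumptions. Our constants are large and have not been tuned for numerical use.

## References

[1] Y. Li and X. Guo. Reach-avoid semi-Markov decision processes with time-varying obstacles. arXiv:2505.02479, 2025.

[2] C.-S. Chow and J. N. Tsitsiklis. The complexity of dynamic programming. *J. Complexity* 5, 1989.

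[3] J. Rust. Using randomization to break the curse of dimensionality. *Econometrica* 65, 1997.

[4] M. Kearns, Y. Mansour and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49, 2002.

[5] J.-B. Grill, M. Valko and R. Munos. Blazing the trails before beating the path: sample-efficient Monte-Carlo planning. *NeurIPS*, 2016.

[6] C. Beck, A. Jentzen, K. Kleinberg and T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390, 2023.

[7] Y. Syed and G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*, 2023.

[8] Y. Sun, G. Wang and J. Blanchet. Optimal quantum speedups for repeatedly nested expectation estimation. arXiv:2602.08120, 2026.

[9] M. Hutzenthaler, A. Jentzen, T. Kruse, T. A. Nguyen and P. von Wurstemberger. Overcoming the curse of dimensionality in the numerical approximation of semilinear parabolic partial differential equations. *Proc. R. Soc. A* 476, 2020.

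[10] The cost of solving a discounted Bellman equation at one state. arXiv:2612.24076, 2026.

[11] When does noise make optimal planning easier? arXiv:2612.32437, 2026.

[12] Where curvature matters in adaptive estimation of nested expectations. arXiv:2612.50848.

[13] P. Dagum, R. Karp, M. Luby and S. Ross. An optimal algorithm for Monte Carlo estimation. *SIAM J. Comput.* 29, 2000.

[14] C. E. Budde, P. R. D'Argenio, A. Hartmanns and S. Sedwards. A statistical model checker for nondeterminism and rare events. *TACAS*, 2018.

[15] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63, 2015.

[16] M. Broadie, Y. Du and C. C. Moallemi. Efficient risk estimation via nested sequential simulation. *Management Sci.* 57, 2011.

[17] M. B. Giles and A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. *SIAM/ASA J. Uncertain. Quantif.* 7, 2019.

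[18] H. Kahn and T. E. Harris. Estimation of particle transmission by random sampling. *Natl. Bur. Stand. Appl. Math. Ser.* 12, 1951.

[19] J. B. S. Haldane. On a method of estimating frequencies. *Biometrika* 33, 1945.

[20] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39, 2011.

[21] Y. Huang and X. Guo. Finite horizon semi-Markov decision processes with application to maintenance systems. *European J. Oper. Res.* 212, 2011.
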